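\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Rho}{{\pmb\rho}}
\newcommand{\Tau}{{\pmb\tau}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\eps}{\epsilon}

\title[Non-anticipativity at deterministic times]{Non-anticipativity at deterministic times is not enough for a stopping game in continuous time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Given a filtration on $[0,T]$ satisfying the usual conditions, we study the stopping games $\inf_{\Rho}\sup_{\tau}\E[U(\Rho(\tau),\tau)]$ and $\sup_{\Tau}\inf_{\rho}\E[U(\rho,\Tau(\rho))]$. The payoff $U$ is bounded, uniformly right continuous in expectation, and revealed at the later of the two stopping times. Bayraktar and Zhou proved that the two values agree under either of two pathwise non-anticipativity conditions on $\Rho$ and $\Tau$. We show that this does not extend to the standard condition of Fleming and Souganidis, which is imposed at deterministic times: in a Brownian filtration there is a $\{0,1\}$-valued payoff for which the values are $0$ and $1$. For every payoff as above, we compute both values from a family of Dynkin games. They agree for all such payoffs if and only if every predictable stopping time has a purely atomic law.
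\end{abstract}
\maketitle

\section{Introduction}
Let $(\Omega,\F,P,\mathbb F=(\F_t)_{0\le t\le T})$ satisfy the usual conditions, and let $\T$ be its set of stopping times. Our subject is the pair of games
\begin{equation}\label{games}
\inf_{\Rho}\sup_{\tau\in\T}\E[U(\Rho(\tau),\tau)]\quad\text{and}\quad\sup_{\Tau}\inf_{\rho\in\T}\E[U(\rho,\Tau(\rho))],
\end{equation}
in which $U(\rho,\tau)$ is bounded and $\F_{\rho\vee\tau}$-measurable, and the strategies $\Rho,\Tau:\T\to\T$ are non-anticipative. Bayraktar and Zhou \cite{BZ} gave two meanings to the last word, Type I and Type II. They proved that if $U$ is uniformly right continuous in expectation (URCE), then the resulting four values all equal the value $V$ of a Dynkin game. We ask how far this insensitivity to the definition of a strategy goes.

The classical definition in stochastic differential games is that of Elliott and Kalton \cite{EK}, as adapted by Fleming and Souganidis \cite{FS}. If two controls agree almost surely up to a deterministic time, then so must the responses. We call such maps FS strategies, and we write $\overline S$ and $\underline S$ for the values they give in \eqref{games}. For bounded URCE payoffs we prove the following.
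\begin{enumerate}
\item The theorem of \cite{BZ} fails for FS strategies, by as much as the range of the payoff allows. If $\theta$ is predictable with an atomless law and $U(\rho,\tau)=|1_{\{\rho\ge\theta\}}-1_{\{\tau\ge\theta\}}|$, then $\overline S=V=0$ but $\underline S=1$.
\item In general $\overline S\le V\le\underline S$. The value $\overline S$ is the supremum of the values of Dynkin games in which the maximizer can react only from the next point of a deterministic well-ordered grid. A symmetric formula gives $\underline S$.
\item We have $\overline S=\underline S$ for all bounded URCE payoffs exactly when every predictable stopping time has a purely atomic law. In any filtration, equality holds if the payoff is also left continuous along stopping times in each argument.
\end{enumerate}

An FS strategy observes the opponent's control as a random variable, and not only its realization. Cardaliaguet and Rainer \cite{CR} and Possama\"i, Touzi and Zhang \cite[Remark 2.5]{PTZ} raised this as a modelling objection. For regular differential games it does not affect the value. In particular, Buckdahn and Li \cite{BL} impose non-anticipativity at all stopping times and recover the values of \cite{FS}. In our example the definitions of \cite{FS} and \cite{BL} give different values (Remark \ref{r:BL}). The earlier examples that we know of in which the values in \eqref{games} differ are in discrete time \cite{BZd} or violate right continuity \cite[Remark 2.1]{BZ}. The non-zero-sum extensions \cite{Z1,Z2} use pathwise strategies and uniformly continuous payoffs.

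The example rests on the following observation. At time $t$, an FS strategy knows how close to the deadline $\theta$ the opponent has stopped in the scenarios with $\theta\le t$. A density argument shows that this is enough to outwait the opponent in most of the remaining scenarios. The idea was suggested by the theorem of Hardin and Taylor \cite{HT}, according to which the past of a function almost always predicts its immediate future. Their predictor is built from a well-ordering, whereas the strategy in our example is explicit.

Section 2 contains the definitions and the statements. The example is treated in Section 3, and the formula for the values is proved in Section 4. Section 5 deals with the cases in which the values coincide.

\section{The setup and the main results}
The horizon $T\in(0,\infty)$ is fixed, and elements of $\T$ take values in $[0,T]$. Relations between random variables or events are understood almost surely. For $\sigma\in\T$ write $\E_\sigma=\E[\,\cdot\,|\F_\sigma]$ and $\T_\sigma=\{\tau\in\T:\tau\ge\sigma\}$. Let $\T_{\sigma+}$ consist of those $\tau\in\T_\sigma$ with $\tau>\sigma$ on $\{\sigma<T\}$. When we speak of predictable times, we put $\F_t=\F_T$ for $t>T$.

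We use the framework of \cite{BZ,KQR}. A family of random variables is called bounded if one constant bounds all its members.

\begin{definition}
A family $\{X(\sigma),\ \sigma\in\T\}$ is \emph{admissible} if $X(\sigma)$ is $\F_\sigma$-measurable and $X(\sigma_1)=X(\sigma_2)$ on $\{\sigma_1=\sigma_2\}$. It is \emph{RCE} if $\sigma_n\searrow\sigma$ implies $\E[X(\sigma_n)]\to\E[X(\sigma)]$.
\end{definition}

\begin{definition}
A \emph{payoff} is a family $\{U(\rho,\tau),\ \rho,\tau\in\T\}$ such that $U(\rho,\tau)$ is $\F_{\rho\vee\tau}$-measurable and $U(\rho_1,\tau_1)=U(\rho_2,\tau_2)$ on $\{\rho_1=\rho_2,\ \tau_1=\tau_2\}$. A bounded payoff is \emph{URCE} if $\sigma_n\searrow\sigma$ implies $d(\sigma_n,\sigma)\to0$, where $d$ is the pseudometric
$$d(\sigma',\sigma):=\sup_{\lambda\in\T}\Big(\big|\E[U(\sigma',\lambda)-U(\sigma,\lambda)]\big|\vee\big|\E[U(\lambda,\sigma')-U(\lambda,\sigma)]\big|\Big).$$
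\end{definition}

\begin{definition}
Let $\Rho:\T\to\T$.
\begin{enumerate}
\item $\Rho$ is of \emph{Type I} (resp.\ \emph{Type II}) if, for all $\sigma_1,\sigma_2\in\T$, we have $\Rho(\sigma_1)=\Rho(\sigma_2)$ on the event that $\Rho(\sigma_1)\wedge\Rho(\sigma_2)\le\sigma_1\wedge\sigma_2$ (resp.\ $<\sigma_1\wedge\sigma_2$).
\item $\Rho$ is an \emph{FS strategy} if, for all $\sigma_1,\sigma_2\in\T$ and $t\in[0,T]$,
\begin{equation}\label{FS}
\sigma_1\wedge t=\sigma_2\wedge t\ \text{ a.s.}\quad\Longrightarrow\quad\Rho(\sigma_1)\wedge t=\Rho(\sigma_2)\wedge t\ \text{ a.s.}
\end{equation}
It is \emph{strict} if the same hypothesis implies $\Rho(\sigma_1)=\Rho(\sigma_2)$ on $\{\Rho(\sigma_1)\wedge\Rho(\sigma_2)\le t\}$.
\item $\Rho$ is \emph{local} if $\Rho(\sigma_1)=\Rho(\sigma_2)$ on $\{\sigma_1=\sigma_2\}$ for all $\sigma_1,\sigma_2\in\T$.
\end{enumerate}
\end{definition}

Part (1) restates the definition in \cite{BZ}. Condition \eqref{FS} is that of \cite{FS}, once $\sigma$ is identified with the control $(1_{\{\sigma\le t\}})_{t}$. Strictness forbids instantaneous reactions, as Type I does. Let $\bS$ be the set of FS strategies, and put
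$$\overline S:=\inf_{\Rho\in\bS}\sup_{\tau\in\T}\E[U(\Rho(\tau),\tau)],\qquad\underline S:=\sup_{\Tau\in\bS}\inf_{\rho\in\T}\E[U(\rho,\Tau(\rho))].$$
The bars are placed as in \cite{BZ} and do not indicate an order.

For a bounded URCE payoff define
$$V^1(\tau):=\essinf_{\rho\in\T_\tau}\E_\tau[U(\rho,\tau)],\qquad V^2(\rho):=\esssup_{\tau\in\T_\rho}\E_\rho[U(\rho,\tau)].$$
Then $V^1\le V^2$. By \cite[Theorem 2.1]{BZ}, both games in \eqref{games}, played with strategies of either Type I or Type II, have the value
$$V:=\inf_{\rho\in\T}\sup_{\tau\in\T}\E\left[V^1(\tau)1_{\{\tau\le\rho\}}+V^2(\rho)1_{\{\tau>\rho\}}\right].$$

Our first result concerns the payoff of \cite[Remark 2.1]{BZ}, made right continuous and given a random jump time.

\begin{theorem}\label{t1}
Let $\theta\in\T$ be predictable, and let $U(\rho,\tau)=|1_{\{\rho\ge\theta\}}-1_{\{\tau\ge\theta\}}|$. Then $U$ is a bounded URCE payoff, and
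$$\overline S=V=0,\qquad\underline S=1-\sum_{t\in[0,T]}P(\theta=t).$$
\end{theorem}

For instance, let $\mathbb F$ be generated by a Brownian motion $B$, and let $\theta=\frac T2(1+\Phi(B_{T/2}))$, where $\Phi$ is the normal distribution function. Then $\underline S=1$.

To treat general payoffs, call $G\subset[0,T]$ a \emph{grid} if it is closed, contains $0$ and $T$, and is well ordered by $<$. Grids are countable, and the union of two grids is a grid. Put
$$e_G(t):=\min\{s\in G:s>t\}\ \ (t<T),\qquad e_G(T):=T,\qquad|G|:=\sup_t(e_G(t)-t).$$
Note that $e_G(\rho)\in\T$ for $\rho\in\T$. By analogy with the discrete-time reward in \cite[(2.4)]{BZd}, define
$$H_G(\rho):=\esssup_{\tau\in\T_{e_G(\rho)}}\E_\rho[U(\rho,\tau)],\qquad V^2_G(\rho):=V^1(\rho)\vee H_G(\rho),$$
and
$$V_G:=\inf_{\rho\in\T}\sup_{\tau\in\T}\E\left[V^1(\tau)1_{\{\tau\le\rho\}}+V^2_G(\rho)1_{\{\tau>\rho\}}\right].$$

\begin{theorem}\label{t2}
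For every bounded URCE payoff,
$$\overline S=\sup_G V_G,$$
where $G$ ranges over all grids. The same formula for the payoff $(\rho,\tau)\mapsto-U(\tau,\rho)$ gives $-\underline S$. In particular, $\overline S\le V\le\underline S$. Neither $\overline S$ nor $\underline S$ changes if only strict FS strategies are allowed.
\end{theorem}

\begin{theorem}\label{t3}
The following are equivalent.
\begin{enumerate}
\item[(a)] $\overline S=\underline S$ for every bounded URCE payoff.
\item[(b)] Every predictable $\theta\in\T$ has a purely atomic law.
\end{enumerate}
\end{theorem}

Condition (b) holds if $\Omega$ is countable. It fails for Brownian motion. It also fails for a Poisson process with first jump time $J$, as $\theta=T\wedge\frac{J+T}2$ shows.

\subsection{A sufficient condition for $\overline S=\underline S$}
\begin{proposition}\label{p1}
Let $U$ be a bounded URCE payoff. Suppose that $U(\rho_n,\tau)\to U(\rho,\tau)$ in probability whenever $\tau\in\T$ and $\rho_n\nearrow\rho$ in $\T$. Then $\overline S=V$. The corresponding assumption on the second argument gives $\underline S=V$.
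\end{proposition}

Both assumptions hold for $U(\rho,\tau)=W(\rho,\tau,f_\rho,g_\tau)$ if $W$ is Lipschitz and $f,g$ are bounded, adapted, c\`adl\`ag and quasi-left-continuous. For such payoffs a gap therefore requires a jump at a predictable time.

\subsection{An application}
The gap also occurs in the problem of \cite[Section 2.2]{BZ}. There an investor with utility $\mathcal U$ holds an American option $f$ and has sold an American option $g$.

Let $\theta$ be uniform on $[0,T]$. Let $Z$ be bounded, non-constant and independent of $\theta$, with $\E[e^{-2Z}]=1$. Take the augmented filtration in which $\theta$ is known at time $0$ and $Z$ is revealed at time $\theta$. For a constant $c\ge|Z|$, set
$$f_t=c+Z1_{\{t\ge\theta\}},\qquad g_t=c-Z1_{\{t\ge\theta\}},\qquad\mathcal U(x)=-e^{-x}.$$
The events $\{\rho\ge\theta\}$ and $\{\tau\ge\theta\}$ belong to $\F_{\theta-}$, which is independent of $Z$. Hence
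$$\E[\mathcal U(f_\rho-g_\tau)]=-1+\kappa\,\E\big|1_{\{\rho\ge\theta\}}-1_{\{\tau\ge\theta\}}\big|,\qquad\kappa:=1-\E[e^{-Z}]>0.$$
By Theorem \ref{t1}, the investor's value $\sup_\Rho\inf_\tau\E[\mathcal U(f_{\Rho(\tau)}-g_\tau)]$ is $-1$ with strategies of Type I or II. With FS strategies it is $-1+\kappa$.

\section{Proof of Theorem \ref{t1}}
The following lemma is the main construction of the paper. With high probability, it stops before $\theta$ but later than any stop that the opponent makes before $\theta$.

\begin{lemma}\label{l:wait}
Let $\rho_n\nearrow\theta$ in $\T$, and let $D:=\{\rho_n<\theta\text{ for all }n\}$. Assume that
\begin{equation}\label{diffuse}
P(D\cap\{\theta=t\})=0\quad\text{for all }t\in[0,T].
\end{equation}
Then for each $\eps>0$ there is a strict FS strategy $R$ such that, for every $\tau\in\T$,
$$R(\tau)\in\{\rho_1,\rho_2,\dots\}\ \text{ a.s.}\qquad\text{and}\qquad P(R(\tau)\le\tau<\theta)\le\eps.$$
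\end{lemma}

\begin{proof}
\emph{Step 1: Preparation.} Fix an integer $b\ge2$ with $6/b\le\eps$. On $(0,T]$ consider the measure
$$\nu(A):=P(D\cap\{\theta\in A\})+\mathrm{Leb}(A)/T.$$
It is atomless, has full support, and has mass at most $2$. For $n\ge1$ let $\mathcal P_n$ be the partition of $(0,T]$ into $b^n$ intervals $(x,y]$ of equal $\nu$-measure. Write $I_n(t)$ for the element of $\mathcal P_n$ containing $t$. For $I\in\mathcal P_n$, let $I^*$ be the rightmost of the $b$ elements of $\mathcal P_{n+1}$ contained in $I$.

On $D$ we have $\theta>0$ and, for fixed $n$, $\rho_m\in I_{n+1}(\theta)$ for all large $m$. Off $D$ we have $\rho_m=\theta$ for all large $m$. Passing to a subsequence does not change $D$, so we may assume that
\begin{equation}\label{sub}
P(D^c\cap\{\rho_1<\theta\})\le\frac1b,\qquad P(D\cap\{\rho_n\notin I_{n+1}(\theta)\})\le\frac{2^{-n}}b\quad(n\ge1).
\end{equation}
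None of these choices involves $\tau$.

\emph{Step 2: The rule.} Given $\tau\in\T$, define the measures
$$\mu_n(A):=P\big(D\cap\{\rho_n\le\tau<\theta\}\cap\{\theta\in A\}\big).$$
Then $\nu\ge\mu_1\ge\mu_2\ge\cdots$. The mass of $\mu_n$ tends to $0$ because $\rho_n\nearrow\theta$. Call $I\in\mathcal P_n$ \emph{quiet} if
$$\mu_n(I\setminus I^*)\le\nu(I)/b.$$
Since $\mu_n(I^*)\le\nu(I^*)=\nu(I)/b$, a quiet $I\in\mathcal P_n$ satisfies
\begin{equation}\label{quiet}
\mu_n(I)\le2\nu(I)/b.
\end{equation}
Let $Q_n$ be the union of the intervals $I^*$ over all quiet $I\in\mathcal P_n$. This is a deterministic set which depends on $\tau$. Put
$$N:=\inf\{n\ge1:\ \rho_n\in Q_n\text{ or }\rho_n=\theta\},\qquad R(\tau):=\rho_N.$$

\emph{Step 3: $N$ is finite.} This is clear off $D$. By martingale convergence, for $\nu$-a.e.\ $t$ and every $k$,
$$\limsup_{n\to\infty}\frac{\mu_n(I_n(t))}{\nu(I_n(t))}\le\lim_{n\to\infty}\frac{\mu_k(I_n(t))}{\nu(I_n(t))}=\frac{d\mu_k}{d\nu}(t).$$
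The right side decreases to $0$ for $\nu$-a.e.\ $t$ as $k\to\infty$. So, for $\nu$-a.e.\ $t$, the interval $I_n(t)$ is quiet for all large $n$.

Under the normalization of $\nu$, the sets $\{t:t\in I_n(t)^*\}$, $n\ge1$, are independent and have probability $1/b$. Hence $\nu$-a.e.\ $t$ lies in infinitely many of them.

By the definition of $\nu$, both statements hold at $t=\theta$ a.s.\ on $D$. Moreover, by \eqref{sub} and the Borel--Cantelli lemma, a.s.\ on $D$ we have $\rho_n\in I_{n+1}(\theta)$ for all large $n$. Thus a.s.\ on $D$ there is an $n$ with $\rho_n\in I_{n+1}(\theta)=I_n(\theta)^*\subset Q_n$.

\emph{Step 4: $R$ is a strict FS strategy.} Since $(\rho_n)$ is increasing,
\begin{equation}\label{Rs}
\{R(\tau)\le s\}=\bigcup_n\Big(\{\rho_n\in Q_n\cap[0,s]\}\cup\{\rho_n=\theta\le s\}\Big)\in\F_s.
\end{equation}
Fix $t$. If $I^*$ meets $[0,t]$, then $I\setminus I^*\subset[0,t]$. On $\{\theta\le t\}$ the conditions $\rho_n\le\tau<\theta$ and $\rho_n\le\tau\wedge t<\theta$ are equivalent. Therefore the sets $Q_n\cap[0,t]$ are determined by $\tau\wedge t$. By \eqref{Rs}, so are the events $\{R(\tau)\le s\}$ for all $s\le t$. This is strictness.

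\emph{Step 5: The error.} Discard the events in \eqref{sub}, whose total probability is at most $2/b$, and suppose that $R(\tau)\le\tau<\theta$. Then $D$ occurs and $\rho_N\in Q_N\cap I_{N+1}(\theta)$. Hence $I_N(\theta)$ is quiet.

Let $m\le N$ be the least index for which $I_m(\theta)$ is quiet. Then $I_m(\theta)$ is maximal under inclusion among the quiet intervals, and $\rho_m\le\rho_N\le\tau<\theta$. The maximal quiet intervals are disjoint, so \eqref{quiet} gives
$$P(R(\tau)\le\tau<\theta)\le\frac2b+\sum_{m\ge1}\ \sum_{\substack{I\in\mathcal P_m\\ \text{maximal quiet}}}\mu_m(I)\le\frac2b+\frac{2\nu((0,T])}b\le\eps.\qedhere$$
\end{proof}

Next we add a reaction to the opponent's stop, in the way used in \cite[Lemma 3.3]{BZ}.

\begin{lemma}\label{l:paste}
Let $R$ be a strict FS strategy, and let $r$ be a local map with $r(\tau)\in\T_{\tau+}$ for all $\tau$. Then
\begin{equation}\label{paste}
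\Rho(\tau):=R(\tau)1_{\{R(\tau)\le\tau\}}+r(\tau)1_{\{R(\tau)>\tau\}}
\end{equation}
is a strict FS strategy. If $R$ is a constant map, then $\Rho$ is local and of Type I.
\end{lemma}

\begin{proof}
Since $\{R(\tau)\le\tau\}\in\F_{R(\tau)\wedge\tau}$, we have $\Rho(\tau)\in\T$. Let $\tau_1\wedge t=\tau_2\wedge t$, and write $R_i=R(\tau_i)$. By symmetry it suffices to show that $\Rho(\tau_2)=\Rho(\tau_1)$ on $\{\Rho(\tau_1)\le t\}$.

If $R_1\le\tau_1$ there, then $R_1\le t$. So $R_2=R_1\le\tau_1\wedge t\le\tau_2$, and the claim follows. If $R_1>\tau_1$, then $\tau_1<r(\tau_1)\le t$, so $\tau_2=\tau_1$. Also $R_2\wedge t=R_1\wedge t>\tau_2$. Hence $\Rho(\tau_2)=r(\tau_2)=r(\tau_1)$.

Now let $R$ be constant. Locality is clear. On $\{\Rho(\tau_1)\le\tau_1\wedge\tau_2\}$ we cannot have $R>\tau_1$. Thus $\Rho(\tau_1)=R\le\tau_2$ there, and so $\Rho(\tau_2)=R$.
\end{proof}

The power of FS strategies is limited by the next lemma. It is a transfinite version of the usual fixed point argument for strategies with delay; see \cite{CR} and \cite[Lemma 2.11]{PTZ}.

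\begin{lemma}\label{l:fix}
Let $G$ be a grid. Suppose that $\Psi:\T\to\T$ satisfies, for every $s\in G$,
\begin{equation}\label{delay}
\sigma_1\wedge s=\sigma_2\wedge s\ \text{ a.s.}\quad\Longrightarrow\quad\Psi(\sigma_1)\wedge e_G(s)=\Psi(\sigma_2)\wedge e_G(s)\ \text{ a.s.}
\end{equation}
Then for every $\Rho\in\bS$ there is $\tau\in\T$ with $\tau=\Psi(\Rho(\tau))$.
\end{lemma}

\begin{proof}
The map $\Gamma=\Psi\circ\Rho$ also satisfies \eqref{delay}. By recursion on $s\in G$ we construct $\tau_s\in\T$ such that $\Gamma(\tau_s)\wedge s=\tau_s$, and $\tau_s\wedge u=\tau_u$ for $u\in G\cap[0,s]$. Start with $\tau_0=0$.

If $s=e_G(u)$ with $u\in G$ and $u<s$, put $\tau_s=\Gamma(\tau_u)\wedge s$. Then $\tau_s\wedge u=\tau_u$, so \eqref{delay} gives $\Gamma(\tau_s)\wedge s=\Gamma(\tau_u)\wedge s=\tau_s$.

Otherwise $s=\sup(G\cap[0,s))$, because $G$ is closed, and we put $\tau_s=\sup_{u\in G,\,u<s}\tau_u$. For such $u$ we have $\tau_s\wedge u=\tau_u$. Hence $\Gamma(\tau_s)\wedge u=\Gamma(\tau_u)\wedge u=\tau_u$, and letting $u\nearrow s$ gives $\Gamma(\tau_s)\wedge s=\tau_s$.

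The required stopping time is $\tau_T$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t1}}]
If $\sigma_n\searrow\sigma$, then $d(\sigma_n,\sigma)\le P(\sigma<\theta\le\sigma_n)\to0$. So $U$ is URCE. The identity map is both of Type II and an FS strategy, and $U\ge0$. Hence $\overline S=V=0$.

Let $\Lambda$ be the set of atoms of the law of $\theta$, and let $D=\{\theta\notin\Lambda\}$. We must show that $\underline S=P(D)$.

Since $D\in\F_{\theta-}$, the time equal to $\theta$ on $D$ and to $\infty$ off $D$ is predictable. It is also a.s.\ positive. Truncating an announcing sequence at $T$ gives $\rho_n\nearrow\theta1_D+T1_{D^c}$, with $\rho_n<\theta$ on $D$ and $\rho_n=T$ eventually off $D$. Let $R$ be given by Lemma \ref{l:wait} for this sequence, and put
$$\Tau(\rho):=R(\rho)1_{\{R(\rho)\le\rho\}}+T1_{\{R(\rho)>\rho\}}.$$
By Lemma \ref{l:paste}, $\Tau\in\bS$. On $D\setminus\{R(\rho)\le\rho<\theta\}$ we have
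$$\text{either}\quad\rho<R(\rho)<\theta\le T=\Tau(\rho)\quad\text{or}\quad\Tau(\rho)=R(\rho)<\theta\le\rho.$$
In both cases $U(\rho,\Tau(\rho))=1$. Thus $\underline S\ge P(D)-\eps$ for every $\eps>0$.

Conversely, let $\Lambda_0\subset\Lambda$ be finite. Choose a grid $G$ which accumulates from the left at each nonzero point of $\Lambda_0$. The map $\sigma\mapsto e_G(\sigma)$ satisfies \eqref{delay}. So for any $\Tau\in\bS$ there is $\rho$ with $\rho=e_G(\Tau(\rho))$. On $\{\theta\in\Lambda_0\}$ we have $\rho<\theta$ if and only if $\Tau(\rho)<\theta$, and the payoff is $0$. Hence $\underline S\le1-P(\theta\in\Lambda_0)$. Letting $\Lambda_0\nearrow\Lambda$ completes the proof.
\end{proof}

\begin{remark}
Let $\theta$ be predictable with an atomless law. Let $U(\rho,\tau)=a(1_{\{\rho\ge\theta\}},1_{\{\tau\ge\theta\}})$ for a function $a$ on $\{0,1\}^2$. The constants $0$ and $T$, the identity, and the strategy above realize all four maps from the opponent's indicator to one's own, with error probability at most $\eps$. The inner player can fix her indicator by choosing $0$ or $T$. Therefore
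$$\overline S=\max_j\min_i a(i,j),\qquad\underline S=\min_i\max_j a(i,j).$$
In effect, the player who uses an FS strategy moves second in the matrix game.
\end{remark}

\section{Proof of Theorem \ref{t2}}
In this section $U$ is a URCE payoff with $|U|\le M$, and $v:=\sup_GV_G$. From \cite[proofs of Lemmas 3.1 and 3.2]{BZ} we use that $V^1$ and $V^2$ are admissible and RCE, and that
\begin{equation}\label{strictV}
V^1(\tau)=\essinf_{\rho\in\T_{\tau+}}\E_\tau[U(\rho,\tau)].
\end{equation}
The families of conditional expectations in \eqref{strictV} and in the definitions of $V^2$ and $H_G$ are closed under pairwise minima and maxima. So their essential bounds are monotone limits of sequences, and commute with $\E$. We begin with three technical lemmas.

\begin{lemma}\label{l:mod}
Let $w(\sigma,h):=\sup\{d(\sigma',\sigma):\sigma'\in\T,\ \sigma\le\sigma'\le\sigma+h\}$. Then $w(\sigma,h)\to0$ as $h\searrow0$. Moreover, for stopping times $\sigma\le\sigma'\le\sigma+h$, $\tau\ge\sigma$ and $\lambda$ in $\T$, and for $A\in\F_\sigma$,
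\begin{equation}\label{shift}
\left|\E\left[\big(U(\lambda,\tau\vee\sigma')-U(\lambda,\tau)\big)1_A\right]\right|\le2w(\sigma,h).
\end{equation}
In particular, $0\le\E[V^2(\sigma)-H_G(\sigma)]\le2w(\sigma,|G|)$.
\end{lemma}

\begin{proof}
Suppose that $w(\sigma,h)>\eta>0$ for all $h>0$. Given $h_k$, choose $\sigma'$ between $\sigma$ and $\sigma+h_k$ with $d(\sigma',\sigma)>\eta$. By URCE, the time $\sigma_k:=\sigma'\vee((\sigma+h_{k+1})\wedge T)$ still satisfies $d(\sigma_k,\sigma)>\eta$ for a suitable $h_{k+1}\in(0,h_k/2)$. Then $\sigma_k\searrow\sigma$, which contradicts URCE.

The difference in \eqref{shift} equals $U(\lambda,\sigma')-U(\lambda,\tau\wedge\sigma')$. Both $\sigma'$ and $\tau\wedge\sigma'$ lie between $\sigma$ and $\sigma+h$. They remain stopping times when replaced by $\sigma$ off $A$. This gives \eqref{shift}. For the last claim take $\lambda=\sigma$, $\sigma'=e_G(\sigma)$ and $A=\Omega$.
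\end{proof}

The next lemma is a classical type of aggregation result (cf.\ \cite{DL,KQR}). We include a proof for completeness.

\begin{lemma}\label{l:agg}
If $X$ is a bounded admissible RCE family, then there is a right continuous adapted process $(X_t)$ with $X_\sigma=X(\sigma)$ for all $\sigma\in\T$.
\end{lemma}

\begin{proof}
We first show that $\sigma_k\searrow\sigma$ implies $X(\sigma_k)\to X(\sigma)$ a.s. Fix $\eta>0$. Let $A_k=\{X(\sigma_k)>X(\sigma)+\eta\}$ and $A=\limsup_kA_k\in\F_\sigma$. Choose $k_1<k_2<\cdots$ with $P(A\setminus\bigcup_{k_j\le k<k_{j+1}}A_k)\to0$. Off $A$, let $\tau_j=\sigma$. On $A$, let $\tau_j$ be the smallest $\sigma_k$ with $k_j\le k<k_{j+1}$ for which $A_k$ occurs, or $\sigma_{k_j}$ if there is none. These stopping times decrease to $\sigma$, and $\liminf_j\E[X(\tau_j)]\ge\E[X(\sigma)]+\eta P(A)$. So $P(A)=0$. The same argument applies to $-X$.

Now consider those $\tau\in\T_\sigma$ with $|X(\tau)-X(\sigma)|>\eta$ on $\{\tau<T\}$. They form a set closed under minima. Let $\sigma^\eta$ be its essential infimum. The first paragraph gives $\sigma^\eta\in\T_{\sigma+}$. By construction, $|X(\tau)-X(\sigma)|\le\eta$ on $\{\sigma\le\tau<\sigma^\eta\}$ for every $\tau\in\T$.

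Put $\lambda_0=0$ and $\lambda_{\alpha+1}=\lambda_\alpha^\eta$, and take suprema at countable limit ordinals. The numbers $\E[\lambda_\alpha]$ increase strictly until $\lambda_\alpha=T$, so this happens at a countable ordinal. Let $X^\eta$ equal $X(\lambda_\alpha)$ on $[\lambda_\alpha,\lambda_{\alpha+1})$ and $X(T)$ at $T$. This process is adapted and right continuous, and $|X^\eta_\tau-X(\tau)|\le\eta$ for all $\tau$. Hence the processes $X^{1/k}$ converge uniformly a.s., and the limit is the required process.
\end{proof}

\begin{lemma}\label{l:sel}
Let $\eps>0$ and let $G$ be a grid. There are local maps $r,q:\T\to\T$ such that, for all $\sigma\in\T$,
\begin{align*}
r(\sigma)&\in\T_{\sigma+},&\E_\sigma[U(r(\sigma),\sigma)]&\le V^1(\sigma)+\eps,\\
q(\sigma)&\ge e_G(\sigma),&\E_\sigma[U(\sigma,q(\sigma))]&\ge H_G(\sigma)-\eps.
\end{align*}
\end{lemma}

\begin{proof}
We construct $r$; the construction of $q$ is the same. For a single $\sigma$, take a minimizing sequence in \eqref{strictV} and select its first term that comes within $\eps$ of $V^1(\sigma)$. The index is $\F_\sigma$-measurable. So this yields a stopping time $r_0(\sigma)$ with the two displayed properties.

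To obtain locality, well-order $\T$ and define $r$ recursively. Given $\sigma$, choose countably many predecessors $\sigma_k$ such that $\bigcup_k\{\sigma=\sigma_k\}$ is the essential union of the events $\{\sigma=\sigma'\}$ over all predecessors $\sigma'$. Put $r(\sigma)=r(\sigma_k)$ on $\{\sigma=\sigma_k\}$, and $r(\sigma)=r_0(\sigma)$ elsewhere. By induction this is consistent and preserves locality. The event $\{\sigma=\sigma_k\}$ lies in $\F_{\sigma\wedge\sigma_k}$, and $\E_\sigma=\E_{\sigma_k}$ on it. So $r(\sigma)$ is a stopping time with the displayed properties.
\end{proof}

The family $H_G$ is admissible, by the same pasting argument as for $V^2$. It is also RCE. Indeed, if $\rho_k\searrow\rho$, then $e_G(\rho_k)=e_G(\rho)$ eventually. Replacing $\tau\ge e_G(\rho)$ by $\tau\vee e_G(\rho_k)$ gives
$$\big|\E[H_G(\rho_k)]-\E[H_G(\rho)]\big|\le d(\rho_k,\rho)+2M\,P\big(e_G(\rho_k)\ne e_G(\rho)\big)\to0.$$
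By Lemma \ref{l:agg} we may regard $V^1,V^2,H_G,V^2_G$ as right continuous processes. They satisfy $V^1\le V^2_G\le V^2$, with equality at $T$. Both $H_G$ and $V^2_G$ increase with $G$.

We now apply the theorem of Lepeltier and Maingueneau \cite{LM} on Dynkin games with bounded, ordered, right continuous rewards (see also \cite[Section 3]{LS}). It provides a right continuous adapted process $Y^G$ with $V^1\le Y^G\le V^2_G$, $\E[Y^G_0]=V_G$, and
$$Y^G_\sigma=\essinf_{\rho\in\T_\sigma}\esssup_{\tau\in\T_\sigma}\E_\sigma\left[V^1(\tau)1_{\{\tau\le\rho\}}+V^2_G(\rho)1_{\{\tau>\rho\}}\right],\qquad\sigma\in\T.$$
Moreover, for $\sigma\in\T$ and $\eta>0$,
\begin{align}
&Y^G\text{ is a submartingale from $\sigma$ to }\inf\{t\ge\sigma:Y^G_t\le V^1(t)+\eta\},\label{subm}\\
&Y^G\text{ is a supermartingale from $\sigma$ to }\inf\{t\ge\sigma:Y^G_t\ge V^2_G(t)-\eta\}.\label{supm}
\end{align}
Clearly $Y^G$ increases with $G$.

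\begin{lemma}\label{l:lower}
$\overline S\ge v$.
\end{lemma}

\begin{proof}
Fix a grid $G$ and $\eps>0$. Let $\tau^*=\inf\{t:Y^G_t\le V^1(t)+\eps\}$. Choose a grid $G'\supset G$ with $w(\tau^*,|G'|)\le\eps$. With $q$ from Lemma \ref{l:sel} for the grid $G$, put
$$\Psi(\rho):=e_{G'}(\tau^*)1_{\{\rho\ge\tau^*\}}+q(\rho)1_{\{\rho<\tau^*\}}\in\T.$$

This map satisfies \eqref{delay} for $G'$. To see this, let $s\in G'$ and $\rho_1\wedge s=\rho_2\wedge s$. On $\{\rho_1=\rho_2\}$ the two images agree, as $q$ is local. Elsewhere $\rho_1,\rho_2\ge s$. There both images equal $e_{G'}(\tau^*)$ if $\tau^*\le s$, and both are at least $e_{G'}(s)$ if $\tau^*>s$.

Let $\rho\in\T$. On $\{\rho\ge\tau^*\}$ we have
$$\E_{\tau^*}[U(\rho,\tau^*)]\ge V^1(\tau^*)\ge Y^G_{\tau^*}-\eps.$$
On $\{\rho<\tau^*\}$ we have $V^1(\rho)<Y^G_\rho\le V^2_G(\rho)$. Thus $H_G(\rho)\ge Y^G_\rho$ there, and so $\E_\rho[U(\rho,q(\rho))]\ge Y^G_\rho-\eps$. By \eqref{shift} and \eqref{subm},
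\begin{align*}
\E[U(\rho,\Psi(\rho))]&\ge\E\left[U(\rho,\tau^*)1_{\{\rho\ge\tau^*\}}+U(\rho,q(\rho))1_{\{\rho<\tau^*\}}\right]-2\eps\\
&\ge\E[Y^G_{\rho\wedge\tau^*}]-3\eps\ge V_G-3\eps.
\end{align*}
For any $\Rho\in\bS$, Lemma \ref{l:fix} gives $\tau$ with $\tau=\Psi(\Rho(\tau))$. Taking $\rho=\Rho(\tau)$ above, we get $\E[U(\Rho(\tau),\tau)]\ge V_G-3\eps$.
\end{proof}

For the opposite inequality we need one process that serves all grids. Define the bounded admissible family
$$Y(\sigma):=\esssup_GY^G_\sigma.$$
The grids are directed by inclusion, so $\E[Y(\sigma)]=\sup_{G\supset G_0}\E[Y^G_\sigma]$ for every grid $G_0$.

\begin{lemma}\label{l:Y}
The family $Y$ is RCE.
\end{lemma}

\begin{proof}
Let $\sigma_k\searrow\sigma$. Each $Y^G$ is right continuous, so $\liminf_k\E[Y(\sigma_k)]\ge\E[Y(\sigma)]$.

For the converse, fix $\eta>0$ and grids $G\supset G_0$. Let
$$\lambda=\sigma_k\wedge\inf\{t\ge\sigma:Y^G_t\ge V^2_G(t)-\eta\}.$$
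By \eqref{supm}, $\E[Y^G_\lambda]\le\E[Y^G_\sigma]\le\E[Y(\sigma)]$. On $\{\lambda<\sigma_k\}$ we have $Y^G_\lambda\ge H_{G_0}(\lambda)-\eta$ and $Y^G_{\sigma_k}\le V^2(\sigma_k)$. Hence
$$\E[Y^G_{\sigma_k}]\le\E[Y(\sigma)]+\eta+\E\Big[\sup_{\sigma\le t\le\sigma_k}\big|V^2(\sigma_k)-H_{G_0}(t)\big|\Big].$$
Take the supremum over $G\supset G_0$, and then let $k\to\infty$. Right continuity and Lemma \ref{l:mod} give
$$\limsup_k\E[Y(\sigma_k)]\le\E[Y(\sigma)]+\eta+2w(\sigma,|G_0|).$$
The last two terms can be made arbitrarily small.
\end{proof}

From now on we regard $Y$ as a right continuous process. Fix $\eps>0$ and put
\begin{equation}\label{theta}
\rho_G:=\inf\{t:V^2_G(t)\le Y_t+\eps\}\in\T,\qquad\theta:=\esssup_G\rho_G.
\end{equation}
The time $\rho_G$ increases with $G$. So $\theta$ is the limit of $\rho_G$ along an increasing sequence of grids, and $\theta\in\T$. Choose $h>0$ with $w(\theta,h)\le\eps$.

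The next lemma is the place where infinite grids are needed. They remove the atoms of $\theta$ on the event where $\theta$ is not attained.

\begin{lemma}\label{l:seq}
There are grids $G_1\subset G_2\subset\cdots$ with $|G_1|\le h$ such that the times $\rho_n:=\rho_{G_n}$ increase to $\theta$ and satisfy \eqref{diffuse}.
\end{lemma}

\begin{proof}
We claim that
\begin{equation}\label{atom}
\inf_GP(\rho_G<t\le\theta)=0\quad\text{for every }t\in(0,T].
\end{equation}
Fix $\eta>0$ and let $t_k=t(1-2^{-k})$ for $k\ge0$. For $k\ge1$, choose a grid $G^k$ with $P(\rho_{G^k}<t_k,\ \theta\ge t)\le\eta2^{-k}$. The set
$$G:=\{t,T\}\cup\{t_k:k\ge0\}\cup\bigcup_{k\ge1}\big(G^k\cap[t_{k-1},t_k]\big)$$
is a grid, and $e_G\le e_{G^k}$ on $[t_{k-1},t_k)$. Hence $V^2_{G^k}\le V^2_G$ a.s.\ at each time in this interval. By right continuity, this holds a.s.\ throughout the interval.

On $\{t_{k-1}\le\rho_G<t_k\}$ we therefore have
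$$V^2_{G^k}(\rho_G)\le V^2_G(\rho_G)\le Y_{\rho_G}+\eps,$$
so that $\rho_{G^k}\le\rho_G<t_k$. Summing over $k$ gives $P(\rho_G<t\le\theta)\le\eta$, which proves \eqref{atom}.

The law of $\theta$ has countably many atoms. By taking finite unions of grids, we can thus find an increasing sequence $(G_n)$ with $|G_1|\le h$, with $\rho_n\nearrow\theta$, and with $P(\rho_n<t\le\theta)\to0$ for every atom $t$. The last property gives \eqref{diffuse}.
\end{proof}

For $\tau\in\T$ write $\hat\tau:=\tau\vee((\theta+h)\wedge T)$.

\begin{lemma}\label{l:est}
Let $R\in\T$ satisfy $R\in\{\rho_1,\rho_2,\dots\}$ a.s. Then for every $\tau\in\T$,
\begin{equation}\label{key}
\E\left[V^1(\tau)1_{\{\tau<R\}}+U(R,\hat\tau)1_{\{R\le\tau\}}\right]\le v+\eps.
\end{equation}
\end{lemma}

\begin{proof}
Since $\rho_n\le\theta$ and $|G_n|\le h$, we have $\hat\tau\ge e_{G_n}(\rho_n)$. So on $\{R=\rho_n\}$,
$$\E_R[U(R,\hat\tau)]=\E_{\rho_n}[U(\rho_n,\hat\tau)]\le V^2_{G_n}(\rho_n)\le Y_R+\eps.$$
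As $V^1\le Y$, the left side of \eqref{key} is at most $\E[Y_{\tau\wedge R}]+\eps$.

For $G\supset G_n$ we have $V^2_G\ge V^2_{G_n}>Y+\eps\ge Y^G+\eps$ on $[0,\rho_n)$. By \eqref{supm}, $\E[Y^G_{\tau\wedge R\wedge\rho_n}]\le V_G\le v$. Taking the supremum over $G$ gives $\E[Y_{\tau\wedge R\wedge\rho_n}]\le v$. Finally, $R\wedge\rho_n=R$ for all large $n$ a.s. Hence $\E[Y_{\tau\wedge R}]\le v$ by dominated convergence.
\end{proof}

\begin{lemma}\label{l:upper}
There is a strict FS strategy $\Rho$ with
$$\sup_{\tau\in\T}\E[U(\Rho(\tau),\tau)]\le v+(2M+4)\eps.$$
\end{lemma}

\begin{proof}
Apply Lemma \ref{l:wait} to the sequence of Lemma \ref{l:seq}, and take $r$ from Lemma \ref{l:sel}. Define $\Rho$ by \eqref{paste}. By Lemma \ref{l:paste} it is a strict FS strategy.

Fix $\tau$, and write $R$ for $R(\tau)$. Then $R\le\theta$, so $\{R\le\tau\}\in\F_\theta$. We have
\begin{align*}
\E[U(\Rho(\tau),\tau)]&\le\E\left[V^1(\tau)1_{\{\tau<R\}}+U(R,\tau)1_{\{R\le\tau\}}\right]+\eps\\
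&\le\E\left[V^1(\tau)1_{\{\tau<R\}}+U(R,\tau\vee\theta)1_{\{R\le\tau\}}\right]+(2M+1)\eps\\
&\le\E\left[V^1(\tau)1_{\{\tau<R\}}+U(R,\hat\tau)1_{\{R\le\tau\}}\right]+(2M+3)\eps\\
&\le v+(2M+4)\eps.
\end{align*}
The first line uses the choice of $r$, and the second uses $P(R\le\tau<\theta)\le\eps$. The third is \eqref{shift} with $\sigma=\theta$, and the last is \eqref{key}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t2}}]
Lemmas \ref{l:lower} and \ref{l:upper} show that $\overline S=v$ and that strict strategies suffice. Since $V^2_G\le V^2$, we have $v\le V$. The payoff $(\rho,\tau)\mapsto-U(\tau,\rho)$ is bounded and URCE. For it, the quantities $\overline S$ and $V$ become $-\underline S$ and $-V$, the latter by \cite[Theorem 2.1]{BZ}. This gives the statements about $\underline S$.
\end{proof}

\section{Coincidence of the values}
We keep the notation of Section 4. The next lemma says that FS strategies bring no gain if the minimizer can afford to wait until the time $\theta$ of \eqref{theta}.

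\begin{lemma}\label{l:eq}
Suppose that, for every $\eps>0$, inequality \eqref{key} holds with $R=\theta$ for all $\tau\in\T$. Then $\overline S=V$.
\end{lemma}

\begin{proof}
Define $\Rho$ by \eqref{paste}, with the constant map $R\equiv\theta$ and with $r$ from Lemma \ref{l:sel}. The chain of inequalities in the proof of Lemma \ref{l:upper} remains valid. By Lemma \ref{l:paste}, $\Rho$ is of Type I. So \cite[Theorem 2.1]{BZ} gives $V\le v+(2M+4)\eps$. Since $v=\overline S\le V$, the claim follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t3}}]
Theorem \ref{t1} shows that (a) implies (b).

Assume (b). Let $(\rho_n)$ be as in Lemma \ref{l:seq}, and let $D=\{\rho_n<\theta\text{ for all }n\}$. The stopping times
$$\rho_n1_{\{\rho_n<\theta\}}+(T+n)1_{\{\rho_n=\theta\}}$$
announce the time equal to $\theta$ on $D$ and to $\infty$ off $D$. Hence $\theta1_D+T1_{D^c}$ is predictable, and by (b) its law is purely atomic. Together with \eqref{diffuse}, this forces $P(D)=0$.

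Thus $\theta\in\{\rho_1,\rho_2,\dots\}$ a.s., and Lemmas \ref{l:est} and \ref{l:eq} give $\overline S=V$. Exchanging the players gives $\underline S=V$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p1}}]
Apply \eqref{key} with $R=\rho_n$ and let $n\to\infty$. We have $1_{\{\tau<\rho_n\}}\to1_{\{\tau<\theta\}}$, and $U(\rho_n,\hat\tau)\to U(\theta,\hat\tau)$ in probability. So \eqref{key} holds with $R=\theta$, and Lemma \ref{l:eq} applies. The statement about $\underline S$ follows by exchanging the players.
\end{proof}

\begin{remark}\label{r:BL}
Following Buckdahn and Li \cite{BL}, one may require \eqref{FS} with every stopping time in place of $t$. The choice $\sigma_1\wedge\sigma_2$ shows that such a strategy is of Type II. Conversely, every local strategy of Type II meets this requirement.

This applies to \eqref{paste} when $R$ is a constant map and $r$ comes from Lemma \ref{l:sel}. By the proof of \cite[Lemma 3.3]{BZ}, strategies of that form come arbitrarily close to guaranteeing $V$. So for every bounded URCE payoff, both values under the definition of \cite{BL} equal $V$. The gap in Theorem \ref{t1} is therefore due only to the restriction of \eqref{FS} to deterministic times.
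\end{remark}

\begin{thebibliography}{99}
\bibitem{BZ} E. Bayraktar and Z. Zhou, \emph{On a stopping game in continuous time}, Proc. Amer. Math. Soc., 144 (2016), pp.~3589--3596. arXiv:1409.6773.
\bibitem{BZd} E. Bayraktar and Z. Zhou, \emph{On zero-sum optimal stopping games}, Appl. Math. Optim., 78 (2018), pp.~457--468. arXiv:1408.3692.
\bibitem{BL} R. Buckdahn and J. Li, \emph{Stochastic differential games and viscosity solutions of Hamilton--Jacobi--Bellman--Isaacs equations}, SIAM J. Control Optim., 47 (2008), pp.~444--475.
\bibitem{CR} P. Cardaliaguet and C. Rainer, \emph{Pathwise strategies for stochastic differential games with an erratum to ``Stochastic differential games with asymmetric information''}, Appl. Math. Optim., 68 (2013), pp.~75--84.
\bibitem{DL} C. Dellacherie and E. Lenglart, \emph{Sur des probl\`emes de r\'egularisation, de recollement et d'interpolation en th\'eorie des processus}, in S\'eminaire de Probabilit\'es XVI, Lecture Notes in Math. 920, Springer, 1982, pp.~298--313.
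\bibitem{EK} R. J. Elliott and N. J. Kalton, \emph{The existence of value in differential games}, Mem. Amer. Math. Soc., 126 (1972).
\bibitem{FS} W. H. Fleming and P. E. Souganidis, \emph{On the existence of value functions of two-player, zero-sum stochastic differential games}, Indiana Univ. Math. J., 38 (1989), pp.~293--314.
\bibitem{HT} C. S. Hardin and A. D. Taylor, \emph{A peculiar connection between the axiom of choice and predicting the future}, Amer. Math. Monthly, 115 (2008), pp.~91--96.
\bibitem{KQR} M. Kobylanski, M.-C. Quenez, and E. Rouy-Mironescu, \emph{Optimal multiple stopping time problem}, Ann. Appl. Probab., 21 (2011), pp.~1365--1399.
\bibitem{LS} R. Laraki and E. Solan, \emph{Equilibrium in two-player non-zero-sum Dynkin games in continuous time}, Stochastics, 85 (2013), pp.~997--1014.
\bibitem{LM} J.-P. Lepeltier and M. A. Maingueneau, \emph{Le jeu de Dynkin en th\'eorie g\'en\'erale sans l'hypoth\`ese de Mokobodski}, Stochastics, 13 (1984), pp.~25--44.
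\bibitem{PTZ} D. Possama\"i, N. Touzi, and J. Zhang, \emph{Zero-sum path-dependent stochastic differential games in weak formulation}, Ann. Appl. Probab., 30 (2020), pp.~1415--1457. Numbering as in arXiv:1808.03756.
\bibitem{Z1} Z. Zhou, \emph{Non-zero-sum stopping games in continuous time}, arXiv:1508.03921, (2015).
\bibitem{Z2} Z. Zhou, \emph{Multi-player stopping games in continuous time}, arXiv:1509.03950, (2015).
\end{thebibliography}

\end{document}
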